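# Exponentially many solutions of a tridiagonal absolute value test problem, and NP-completeness for fixed tridiagonal Toeplitz matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Chen and Wen tested their modified Perry method for monotone equations on $Ax+|x|=B$, with $A=\mathrm{tridiag}(-1,2,-1)$ and $B=(1,\dots,1)^T$. We ask how many solutions this equation has and what makes it tractable. It is not monotone for $n\ge3$, and we prove that it has at least $1.23^{\,n-9}$ isolated solutions. For the same matrix and arbitrary rational $B$, solvability reduces to linear programming. Nevertheless, counting the solutions is #P-hard, and approximating the distance to them within a factor $2^n$ is NP-hard. When the off-diagonal entries are changed to $+1$, solvability itself becomes NP-complete. The same holds for certain fixed tridiagonal Toeplitz matrices arbitrarily close to the identity. All the hardness results use right-hand sides encoded in binary.

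**Keywords:** Absolute value equations; Monotone equations; Projection method; Tridiagonal matrix; NP-completeness.

**Mathematics Subject Classification** 65H10, 90C33, 68Q17.

## 1. Introduction

This paper concerns the absolute value equation

$$F(x)=Ax+|x|-B=0,\qquad x\in R^n, \tag{1.1}$$

where $A=A(a,e)$ is tridiagonal, with every diagonal entry equal to $a$ and every adjacent entry equal to $e$. Since $F(x)=(A-I)x+2\max\{x,0\}-B$, the map $F$ is monotone if and only if $A-I$ is positive semidefinite.

Dai, Chen and Wen [1] combined a modified Perry direction with the hyperplane projection of Solodov and Svaiter [2], and proved convergence for monotone Lipschitz equations. They also concluded that such methods can handle absolute value equations. Their evidence was their Problem 5, which is (1.1) with $A=A(2,-1)$ and $B=\mathbf 1=(1,\dots,1)^T$. However, the least eigenvalue of this matrix is $2-2\cos\frac{\pi}{n+1}$, so Problem 5 is not monotone for $n\ge3$. It is natural to ask what its solution set is, and which feature of the matrix makes it tractable.

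For general matrices, Mangasarian [3] showed that solvability is NP-hard. Prokopyev [4] and Hladík [5] proved hardness of further questions about the solution set; see also the survey [6]. Sumita, Kakimura and Makino [7] proved NP-hardness for complementarity problems with very sparse rows. In these results the matrix is part of the input.

Tridiagonal structure has mainly been a source of positive results. Gärtner and Sprecher [8] solved tridiagonal P-matrix complementarity problems in polynomial time, and Radons [9] gave a fast direct method for tridiagonal absolute value equations under a norm restriction. As for multiplicity, Teles and Tomei [10] showed that discretized semilinear equations can have $2^n$ solutions when the slopes of the nonlinearity cover a sufficiently wide range.

In this paper, we show that the particular data of Problem 5 already give exponentially many solutions. We then prove NP-completeness for matrices that are symmetric, positive definite, tridiagonal and Toeplitz, with $a$ and $e$ fixed and $B$ as the only input. To our knowledge, hardness was not previously known for this class. The class includes $A(2,1)$, which has the same spectrum as the matrix of Problem 5.

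In Section 2, we analyze Problem 5. In Section 3, we prove the NP-completeness theorem. In Section 4, we return to $A(2,-1)$ with a general right-hand side.

## 2. Motivation and the test problem

Subscripts denote components, and superscripts denote iterates. Put $g(s)=2s+|s|$. Problem 5 reads

$$x_{i+1}=g(x_i)-1-x_{i-1}\quad(1\le i\le n),\qquad x_0=x_{n+1}=0. \tag{2.1}$$

Statements about this sequence refer only to indices up to $n+1$.

**Lemma 2.1** *Let $x$ solve (2.1). Then $x_i\le1$ for all $i$. If $x_j=p\ge0$ and $x_{j+1}=c\le0$, then $x_j,\dots,x_{j+6}$ are*

$$p,\quad c,\quad c-p-1,\quad -2-p,\quad -2-c,\quad p-c-1,\quad p, \tag{2.2}$$

*up to and including the first positive term after $x_j$. If that term is $x_{j+5}$, then $x_{j+6}=2x_{j+5}+p>0$.*

**Proof.** At a positive maximum we have $3x_i=1+x_{i-1}+x_{i+1}\le1+2x_i$. The rest follows by substitution, since $g(s)=s$ for $s\le0$ and $g(s)=3s$ for $s\ge0$. ∎

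**Theorem 2.1** *Consider Problem 5 with $n\ge2$.*

*(i) The solution set is finite if $n\not\equiv5\pmod 6$. Otherwise it is the union of a finite set and one line segment.*

*(ii) There are at least $1.23^{\,n-9}$ isolated solutions.*

*(iii) Exactly one solution has a neighborhood on which $F$ is monotone.*

**Proof.** (i) Let $x_1=t\le0$. Until a positive term occurs, the sequence repeats $0,t,t-1,-2,-2-t,-1-t$. Hence there is at most one nonpositive solution unless $6$ divides $n+1$. In that case the nonpositive solutions form the segment $-1\le t\le0$.

It remains to show that two distinct solutions $x,x'$ cannot have the same nonempty set of positive indices. Suppose they do, and let $\xi=x'-x$. Then $\xi_0=\xi_{n+1}=0$ and $\xi_1\ne0$. Moreover, $\xi_{i+1}=3\xi_i-\xi_{i-1}$ if $x_i>0$, and $\xi_{i+1}=\xi_i-\xi_{i-1}$ otherwise.

Call an index $j$ with $x_j>0$ *good* if $\xi_j\ne0$ and the number $k_j=2-\xi_{j-1}/\xi_j$ satisfies

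$$k_j>1,\qquad\text{or}\qquad k_j>0\ \text{ and }\ x_{j+1}>0.$$

The first positive index is $1$, $4$ or $5$, with $k_j=2$, $2$ or $1$ respectively. By Lemma 2.1 it is good.

Let $j$ be good and write $k=k_j$. If $x_{j+1}>0$, then $\xi_{j+1}=(1+k)\xi_j$ and $k_{j+1}=2-1/(1+k)>1$, so $j+1$ is good.

If $x_{j+1}\le0$, then $k>1$ and $x_{j+1}=3x_j-1-x_{j-1}>-2$. By (2.2), the terms $x_{j+1},\dots,x_{j+4}$ are nonpositive, and

$$(\xi_{j+1},\dots,\xi_{j+5})=(1+k,\ k,\ -1,\ -1-k,\ -k)\,\xi_j .$$

When $x_{j+5}>0$, we have $k_{j+5}=1-1/k>0$ and $x_{j+6}>0$, so $j+5$ is good. Otherwise $x_{j+6}=x_j$, $\xi_{j+6}=\xi_j$ and $k_{j+6}=k+2$, so $j+6$ is good.

Thus no $\xi_i$ vanishes from the first positive index onward. This contradicts $\xi_{n+1}=0$.

(ii) Cut $1,\dots,n$ into alternating *runs* of length at least two and *blocks* of length six, beginning and ending with a run. At an index of a run that is not adjacent to a block, impose

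$$x_i=(1+x_{i-1}+x_{i+1})/3.$$

For an entry $r$ adjacent to a block, impose

$$r=(3+3r'-\bar r)/7,$$

where $r'$ is its neighbor in the run and $\bar r$ is the entry just beyond the other end of the block. The right-hand sides define a contraction, in the maximum norm, of the box in which all run entries lie in $[1/2,1]$. At its fixed point, the entries adjacent to blocks lie in $[1/2,11/14]$.

Fill the block between $r$ and $\bar r$ with

$$p,\quad p-q-1,\quad -2-q,\quad -2-p,\quad q-p-1,\quad q,$$

where $p=(2r-\bar r)/3$ and $q=(2\bar r-r)/3$. Since $0<p,q<1$, exactly the four middle entries are negative. The identities $2p+q=r$ and $3r-r'-p=1$, their mirror images, and (2.2) show that (2.1) holds.

Different cuttings give different sign patterns, and these solutions are isolated by (i). The number $C_n$ of cuttings satisfies $C_2=\dots=C_9=1$ and $C_n=C_{n-1}+C_{n-8}$ for $n\ge10$. Since $1.23^8<1.23^7+1$, induction gives $C_n\ge1.23^{\,n-9}$.

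(iii) The cutting without blocks gives the unique positive solution $(A+I)^{-1}\mathbf 1$. Near it, $F$ has the positive definite Jacobian $A+I$. By (2.2), every other solution $x$ has three consecutive nonpositive entries. Let $w$ equal $-1$ at these indices and $0$ elsewhere. Then

$$\langle F(x+sw)-F(x),\,sw\rangle=s^2(w^TAw-3)=-s^2<0\qquad(s>0).$$

The proof is complete. ∎

For example, $\frac1{21}(11,12,4,-21,-46,-46,-21,4,12,11)^T$ is a solution for $n=10$. For $n=1000$, the smallest size used in [1], there are more than $10^{89}$ solutions.

The loss of monotonicity also affects the algorithm of [1]. Given a direction $d^k$, it finds $z^k=x^k+\alpha_kd^k$, with $\alpha_k>0$, such that

$$-F(z^k)^Td^k\ge\sigma\alpha_k\|F(z^k)\|\,\|d^k\|^2. \tag{2.3}$$

It then sets $x^{k+1}=x^k-\theta_kF(z^k)$, where $\theta_k=F(z^k)^T(x^k-z^k)/\|F(z^k)\|^2$.

**Theorem 2.2** *Apply this iteration to Problem 5 with $n\ge1000$, $\sigma\ge1$, $x^0=-10\cdot\mathbf 1$ and arbitrary directions. If none of $z^0,\dots,z^k$ is an exact zero of $F$, then*

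$$\min\{\|F(x^k)\|,\|F(z^k)\|\}\ge\tfrac23\|F(x^0)\|.$$

**Proof.** Let $\varphi_i=\sqrt{2/(n+1)}\,\sin\frac{i\pi}{n+1}$. This is a positive unit eigenvector of $A$, with eigenvalue $\lambda<10^{-5}$. Since $|x|\ge-x$, we have

$$\|F(x)\|\ge\varphi^TF(x)\ge\ell(x):=-(1-\lambda)\varphi^Tx-\varphi^T\mathbf 1 .$$

Also $\varphi^T\mathbf 1\ge1/\|\varphi\|_\infty\ge\sqrt{n/2}$, so $\ell(x^0)=(9-10\lambda)\varphi^T\mathbf 1\ge6\sqrt n+1$.

It follows from (2.3) that $\theta_k\ge0$ and $\|z^k-x^k\|\le1/\sigma\le1$. If $\ell(x^k)\ge6\sqrt n+1$, then $\varphi^TF(z^k)\ge\ell(z^k)\ge6\sqrt n$, and hence $\ell(x^{k+1})\ge\ell(x^k)$. Induction and $\|F(x^0)\|\le9\sqrt n$ give the result. ∎

**Remark 1.** Table 5 of [1] reports termination from this starting point, with $\sigma=2$ and tolerance $10^{-4}(1+\|F(x^0)\|)$. Unless a trial point lands exactly on a solution, those rows cannot arise in exact arithmetic from the problem and algorithm as printed. The convergence theorem of [1] assumes monotonicity and is not contradicted.

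## 3. Complexity analysis

We reduce from PARTITION. Given positive integers $w_1,\dots,w_m$, let

$$Z=\#\Big\{\epsilon\in\{-1,1\}^m:\ \sum_jw_j\epsilon_j=0\Big\}.$$

Deciding whether $Z>0$ is NP-complete, and computing $Z$ is #P-hard (see [11, 12]).

Our construction stores the signs $\epsilon_j$ in the itinerary of a piecewise affine map of the plane, an idea from symbolic dynamics that Moore [13] applied to computation. It runs the map forward, makes a small change and runs it backward, as in Bennett's reversible computation [14].

For $h:R\to R$, define $E_h(u,v)=(h(u)-v,u)$. Its inverse is $(u,v)\mapsto(v,h(v)-u)$. A *word* of length $n$ is a composition

$$W=\tau_nE_{h_n}\tau_{n-1}\cdots\tau_1E_{h_1}\tau_0,$$

where $\tau_i$ is the translation by a rational vector $(p_i,q_i)$. Let $P_W(t)$ be the first coordinate of $W(t,0)$.

**Lemma 3.1** *Put $b_i=q_{i-1}-p_i$, and define*

$$x_0=0,\qquad x_1=t+p_0,\qquad x_{i+1}=h_i(x_i)-x_{i-1}-b_i .$$

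*Then $P_W(t)=x_{n+1}$. In particular, suppose that every $h_i$ equals*

$$h(s)=-(as+|s|)/e. \tag{3.1}$$

*Then the zeros of $P_W$ correspond bijectively to the solutions of (1.1) with $B=-eb$.*

**Proof.** By induction, the image of $(t,0)$ after $\tau_i$ is $(x_{i+1},x_i+q_i)$. For the last assertion, divide (1.1) by $-e$. ∎

In the rest of this section, $(a,e)$ is fixed and satisfies the following assumption.

**Assumption (A)** The numbers $a,e$ are rational, $a>0$, $0<e\le1$ and $a^2=1+3e^2$.

It implies $a\ge2e$, so $A(a,e)$ is positive definite. Examples are

$$a=\frac{j^2+3}{j^2-3},\qquad e=\frac{2j}{j^2-3},\qquad j=3,4,\dots \tag{3.2}$$

The first is $(a,e)=(2,1)$, and the sequence tends to $(1,0)$.

Let $T=E_h$ with $h$ as in (3.1), and put $\kappa=2/e\ge2$. The next lemma is due to Beardon, Bullett and Rippon [15]; see also [16, Example 3.3]. We include the short proof.

**Lemma 3.2** *$T^{12}$ is the identity.*

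**Proof.** The slopes of $h$ on the positive and negative half-lines are $-\mu$ and $-\nu$, where $\mu=(a+1)/e$ and $\nu=(a-1)/e$. Since $\mu\nu=3$, the recurrence $x_{i+1}=h(x_i)-x_{i-1}$ has the solution

$$0,\ 1,\ -\mu,\ 2,\ -\mu,\ 1,\ 0,\ -1,\ \nu,\ -2,\ \nu,\ -1,\ 0,\ 1,\ \dots$$

of period twelve. The rays through the points $(x_i,x_{i-1})$ include the four half-axes, and they cut the plane into sectors. The positively homogeneous homeomorphism $T$ permutes these sectors and is linear on each. Hence $T^{12}$ is linear on each sector and fixes its two generators. ∎

Call a continuous piecewise linear function $\psi$ *admissible* if it has the following properties:

- it is constant near $+\infty$ and near $-\infty$;
- it has at most four breakpoints, and its breakpoints and coefficients are rational;
- its slopes lie in $\{0,\pm\kappa,\dots,\pm5\kappa\}$.

The *admissible shears* are the maps

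$$V_\psi(u,v)=(u,v+\psi(u)),\qquad H_\psi(u,v)=(u+\psi(v),v).$$

**Lemma 3.3** *Every admissible shear is a word in $T$ of bounded length, computable in polynomial time.*

**Proof.** By Lemma 3.2, $T^{-1}=T^{11}$. Writing $\tau_{(p,q)}$ for a translation, we have

$$T^{-1}\tau_{(0,q)}T(u,v)=(u+q,\ v+h(u+q)-h(u)),$$

$$T\tau_{(q,0)}T^{-1}(u,v)=(u+h(v+q)-h(v),\ v+q).$$

The function $h(s+q)-h(s)$ has slope $-\kappa\,\mathrm{sign}(q)$ between $0$ and $-q$, and slope zero elsewhere. Composing with translations, we obtain $V_\psi$ and $H_\psi$ for every ramp $\psi$ that has slope $\pm\kappa$ on a prescribed rational interval and slope zero elsewhere. An admissible function is a constant plus at most fifteen such ramps. Composing shears of the same type adds their functions. ∎

Let $D(c_1,\dots,c_j)$ be the determinant of the tridiagonal matrix with diagonal $c_1,\dots,c_j$ and adjacent entries $-1$. Let $U_j$ be its value when every $c_i=5\kappa$. Thus $U_{-1}=0$, $U_0=1$ and $U_{j+1}=5\kappa U_j-U_{j-1}$, which gives $U_j\ge9U_{j-1}$.

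**Lemma 3.4** *If $c_1,\dots,c_N\in[-3\kappa,5\kappa]$, then $|D(c_1,\dots,c_N)|\le U_N$. Equality holds only when every $c_i=5\kappa$.*

**Proof.** We use induction on $N$. Consider a vertex of the box with some $c_j=-3\kappa$. Expansion along row $j$ gives

$$|D|\le3\kappa U_{j-1}U_{N-j}+U_{j-2}U_{N-j}+U_{j-1}U_{N-j-1}\le\left(3\kappa+\tfrac29\right)U_{j-1}U_{N-j}.$$

The same expansion gives $U_N\ge(5\kappa-\frac29)U_{j-1}U_{N-j}$. Hence $|D|<U_N$ at every vertex except $(5\kappa,\dots,5\kappa)$. Since $D$ is affine in each variable, its value at any point is a convex combination of its vertex values. The exceptional vertex has weight one only at that vertex itself. ∎

The following lemma is the main step. Its inequality holds for every real $t$, which excludes unintended solutions.

**Lemma 3.5** *From $w_1,\dots,w_m$ one can construct, in polynomial time, a word $W$ in $T$ of length $O(m)$ such that $P_W\le0$ on $R$ and $P_W$ has exactly $Z$ zeros. All the zeros lie in $(-1,1)$.*

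**Proof.** *Step 1: a family of linear systems.* Put

$$N=2m+1,\qquad \eta=\frac1{25\sum_jw_j},\qquad \omega=\frac{\eta}{U_N}<0.01 .$$

For $1\le j\le m$, let $d_j=1+\eta w_j/U_{j-1}$ and $d_{N+1-j}=1$. These numbers lie in $[1,1.04]$. For signs $\epsilon_i=\pm1$, $i\ne m+1$, consider

$$5\kappa\xi_i-\xi_{i-1}-\xi_{i+1}=\begin{cases}\kappa d_i\epsilon_i,& i\ne m+1,\\ 0,& i=m+1,\end{cases}\qquad \xi_0=\xi_{N+1}=0. \tag{3.3}$$

Diagonal dominance gives a unique solution, with $(5\kappa-2)\|\xi\|_\infty\le1.04\kappa$. Since $\kappa\ge2$, we obtain

$$\|\xi\|_\infty\le0.26,\qquad \epsilon_i\xi_i\ge(1-0.26)/5=0.148\quad(i\ne m+1). \tag{3.4}$$

In the middle row of the inverse matrix, the entries in columns $j$ and $N+1-j$ equal $U_{j-1}U_m/U_N$. Therefore

$$\xi_{m+1}=\frac{\kappa U_m}{U_N}\Big[\sum_{j=1}^mU_{j-1}(\epsilon_j+\epsilon_{N+1-j})+\eta\sum_{j=1}^mw_j\epsilon_j\Big].$$

Because $U_j\ge9U_{j-1}$, the first sum has absolute value at least $7/4$ unless all its terms vanish. The second term is an integer multiple of $\eta$, of absolute value at most $1/25$. Hence $\xi_{m+1}=0$ if

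$$\epsilon_{N+1-j}=-\epsilon_j\quad(1\le j\le m)\qquad\text{and}\qquad\sum_{j=1}^mw_j\epsilon_j=0, \tag{3.5}$$

and $|\xi_{m+1}|>\omega$ otherwise.

*Step 2: the word.* For $i\ne m+1$, let $\phi_i$ be the odd function with

$$\phi_i(s)=\begin{cases}-3\kappa s,&0\le s\le d_i/8,\\ \kappa(5s-d_i),&d_i/8\le s\le1,\\ \kappa(5-d_i),&s\ge1.\end{cases}$$

Let $\phi_{m+1}$ be odd and equal to $5\kappa\min\{s,\omega\}$ for $s\ge0$. Let $f(s)=\max\{0,\ \omega/U_N-\kappa|s|\}$. All these functions are admissible. Define

$$\Theta=E_{\phi_N}\cdots E_{\phi_1},\qquad \Phi=\Theta^{-1}V_f\Theta,\qquad W=\tau_{(-\omega,0)}T^{11}\Phi .$$

With $J(u,v)=(-v,u)$, we have $E_\phi=JV_{-\phi}$. Thus, for any map $G$,

$$E_\phi^{-1}GE_\phi=V_\phi\,(J^{-1}GJ)\,V_{-\phi}.$$

Conjugation by $J$ takes admissible shears to admissible shears. By induction, $\Phi$ is a product of $2N+1$ admissible shears. Lemma 3.3 then expresses $W$ as a word in $T$ of length $O(m)$, with data of polynomial size. Since $T^{11}=T^{-1}$, the value $P_W(t)$ is the second coordinate of $\Phi(t,0)$ minus $\omega$.

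*Step 3: the inequality.* Fix $t\in R$. Run the recurrence

$$\xi_{i+1}=\phi_i(\xi_i)-\xi_{i-1} \tag{3.6}$$

forward from $\xi_0=0$, $\xi_1=t$. Let $\xi'$ be obtained by running it backward from

$$\xi'_{N+1}=\xi_{N+1},\qquad \xi'_N=\xi_N+f(\xi_{N+1}).$$

Then $\Phi(t,0)=(\xi_1',\xi_0')$. The difference $\Delta=\xi'-\xi$ satisfies $\Delta_{i-1}=c_i\Delta_i-\Delta_{i+1}$. Here $c_i\in[-3\kappa,5\kappa]$ is the difference quotient of $\phi_i$ between $\xi_i$ and $\xi_i'$, taken to be zero if these coincide. By Lemma 3.4,

$$P_W(t)=f(\xi_{N+1})\,D(c_1,\dots,c_N)-\omega\le0 .$$

*Step 4: the zeros.* If $P_W(t)=0$, then $\xi_{N+1}=0$ and every $c_i=5\kappa$. Each $\xi_i$ therefore lies in a closed interval on which $\phi_i$ has slope $5\kappa$. This means that $\xi$ solves (3.3) for some signs and that $|\xi_{m+1}|\le\omega$. By Step 1, the signs satisfy (3.5).

Conversely, let the signs satisfy (3.5), let $\xi$ solve (3.3), and put $\xi_i'=\xi_i+\omega U_{N-i}/U_N$. We have $d_i/8\le0.13$ and $0\le\xi_i'-\xi_i\le\omega$. Together with (3.4) and $\xi_{m+1}=0$, this places $\xi_i$ and $\xi'_i$ in the same interval of slope $5\kappa$. Both sequences thus satisfy (3.6), with the end conditions of Step 3. Since $\xi_0'=\omega$, we obtain $P_W(\xi_1)=0$, and $|\xi_1|\le0.26$.

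Finally, $\xi_1$ determines $\xi$ through (3.6), and $\xi$ determines the signs through (3.4). The correspondence is therefore a bijection. ∎

We can now state the main theorem.

**Theorem 3.1** *Fix $(a,e)$ satisfying Assumption (A), for example $(a,e)=(2,1)$. Given $B\in Q^n$, it is NP-complete to decide whether $A(a,e)x+|x|=B$ has a solution.*

**Proof.** The problem is in NP, because it becomes a linear feasibility problem once the signs of $x$ are guessed. By Lemmas 3.1 and 3.5, one can compute in polynomial time a vector $B$ for which there are exactly $Z$ solutions. The proof is complete. ∎

**Remark 2.** If $F$ is monotone, solvability is decidable in polynomial time. Indeed, with $y=(B-(A-I)x)/2$, equation (1.1) says that $y\ge0$, $y\ge x$ and $y^T(y-x)=0$. The function $y^T(y-x)$ is then a convex quadratic in $x$, and convex quadratic programming is polynomial [17].

On the other hand, $\|A-I\|\le a-1+2e$ tends to zero along (3.2). Hence, for every $\delta>0$, there is a fixed pair $(a,e)$ for which solvability is NP-complete although

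$$\langle F(x)-F(x'),x-x'\rangle\ge-\delta\|x-x'\|^2,\qquad\forall x,x'\in R^n.$$

## 4. The test matrix with a general right-hand side

In this section, $A=A(2,-1)$. Here solvability is easy, by the classical argument for Z-matrices [18, 19]. The set $\{x:F(x)\le0\}$ is the polyhedron $\{x:(A\pm I)x\le B\}$, and it is bounded above by $(A+I)^{-1}B$. If it is empty, there is no solution. Otherwise a maximizer of $\mathbf 1^Tx$ over it solves (1.1), because $F_i(x)<0$ would allow $x_i$ to be increased.

We show that the solution set as a whole is nevertheless intractable.

**Lemma 4.1** *From $w_1,\dots,w_m$ one can compute in polynomial time a vector $b\in Q^n$, an integer $\beta\ge\max\{1,\|b\|_\infty\}$ and functions $h_i(s)\in\{s,\ g(s),\ 3s\}$ with the following properties. The last term $P(t)=\xi_{n+1}$ of*

$$\xi_0=0,\qquad\xi_1=t,\qquad\xi_{i+1}=h_i(\xi_i)-\xi_{i-1}-b_i \tag{4.1}$$

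*is nonpositive and has exactly $Z$ zeros, all in $[-\beta,\beta]$. Moreover, $h_{n-1}(s)=3s$, $h_n(s)=s$ and $b_{n-1}=b_n=0$.*

**Proof.** Let $M_c(u,v)=(cu-v,u)$. Both $M_1$ and $M_1M_3$ have trace one and determinant one, so $M_1^3=-I$ and $(M_1M_3)^6=I$. Consequently the map

$$S=M_1M_3^{-1}=M_1(M_1M_3)^5M_1,\qquad S(u,v)=(u-2v,v),$$

is a word in $M_1$ and $M_3$. For $(a,e)=(2,1)$, direct calculation gives

$$T=E_{-g}=S^2M_1^3E_gM_1^3 .$$

Substitute this in the word of Lemma 3.5 and multiply on the left by $(M_1M_3)^6$. Then apply Lemma 3.1 and shift $t$ by $p_0$. ∎

We realize (4.1) locally by translating the unknown. For $y\in Q^n$, put

$$B=Ay+|y|+b,\qquad \hat h_i(s)=g(y_i+s)-g(y_i). \tag{4.2}$$

Let $\hat\xi_i(t)$ be given by (4.1) with $\hat h_i$ in place of $h_i$, and let $\hat P=\hat\xi_{n+1}$. The solutions of (1.1) are exactly the vectors $y+\hat\xi(t)$ with $\hat P(t)=0$.

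Set $\chi_i=-1,0,1$ according as $h_i(s)=s,\ g(s),\ 3s$. If $y_i=\chi_iR$ with $R>0$, then $\hat h_i=h_i$ on $[-R,R]$.

Both $|h_i(s)|$ and $|\hat h_i(s)|$ are at most $3|s|$. In either recurrence, $\max\{|\xi_i|,|\xi_{i-1}|\}+\beta$ therefore changes by a factor of at most four per step, in either direction. Thus

$$4^{-n}(|t|+\beta)\le\max\{|\xi_i|,|\xi_{i-1}|\}+\beta\le4^n(|t|+\beta),\qquad1\le i\le n+1. \tag{4.3}$$

In particular, $\|\xi\|_\infty\le r_0:=2\beta4^n$ at every zero of $P$.

**Theorem 4.1** *Let $A=A(2,-1)$, and let $\Sigma$ be the solution set of (1.1).*

*(i) Given $B,y\in Q^n$ with $\Sigma\ne\emptyset$, it is NP-hard to distinguish $\mathrm{dist}(y,\Sigma)\le1$ from $\mathrm{dist}(y,\Sigma)>2^n$.*

*(ii) Given $B\in Q^n$ with $\Sigma$ finite, computing the number of solutions is #P-hard under Turing reductions.*

**Proof.** (i) Take $R=2^nnr_0$ and $y=R\chi$ in (4.2). If $Z>0$, some solution is within Euclidean distance $nr_0$ of $y$. Any solution within distance $R$ of $y$ satisfies (4.1) with $P(t)=0$, so none exists if $Z=0$. Dividing $y$ and $B$ by $nr_0$ gives the stated gap. Instances with $\Sigma=\emptyset$ are recognized by linear programming and can be replaced by a fixed solvable instance of the second kind.

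(ii) The translated equation also has solutions far from $y$. We cancel their contribution by comparing two right-hand sides. Put

$$t_0=4^n(2r_0+2+\beta),\qquad R=4^n(t_0+\beta).$$

Take $y_i=\chi_iR$ for $i\le n-2$, $y_{n-1}=r$ and $y_n=-r$, where $r\in(r_0,r_0+1)$ is chosen below. The polygonal curve

$$\Gamma(t)=(u,v)=(\hat\xi_{n-1}(t),\hat\xi_{n-2}(t))$$

does not depend on $r$. By (4.3), it equals $(\xi_{n-1},\xi_{n-2})$ for $|t|\le t_0$, and it satisfies $\max\{|u|,|v|\}>2r$ for $|t|>t_0$.

We have $\hat P=\hat h_n(\hat h_{n-1}(u)-v)-u$. This expression vanishes exactly on the three pieces

$$v=2u\ \ (|u|\le r),\qquad v=-2r\ \ (u<-r),\qquad 8u-3v=2r\ \ (u>r). \tag{4.4}$$

A zero on the first piece has $|t|\le t_0$, so it is a zero of $P=2\xi_{n-1}-\xi_{n-2}$. Conversely, $\hat P=P$ near each zero of $P$, because $r_0<r<R$. The first piece thus contributes exactly $Z$ zeros, each a strict local maximum of $\hat P$.

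We now choose $r$. Let $q$ be a common denominator of the $b_i$, and count $t=0$ among the breakpoints of every function considered. Each affine piece of $\hat\xi_1,\dots,\hat\xi_{n-1}$ has an integer slope of absolute value at most $4^n$ and an intercept that is an integer multiple of $1/q$. Every nonzero breakpoint of $\Gamma$ solves $\hat\xi_i(t)=-y_i$ on a nonconstant piece, for some $i\le n-2$. At all breakpoints, therefore, $v$ and $8u-3v$ have denominators at most $4^nq$. Choose

$$2r=2r_0+\frac1{4^nq+1}.$$

Then no breakpoint of $\Gamma$ is mapped to either of the lines $v=-2r$ and $8u-3v=2r$. Hence $\Gamma$ meets these lines finitely often and always transversally. Near the last two pieces of (4.4), $\hat P$ equals $-2r-v$ and $8u-3v-2r$ respectively. So $\hat P$ changes sign at each of its remaining zeros. Let $Z'$ be their number.

The same bound on denominators, now including that of $r$, yields in polynomial time a rational $\delta>0$ smaller than every nonzero value of $|\hat P|$ at a breakpoint of $\hat P$. Each side of each zero reaches $\delta$ or $-\delta$ before the next breakpoint, and all solutions of $\hat P=\pm\delta$ arise in this way. Consequently

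$$\#\{t:\hat P(t)=-\delta\}=2Z+Z',\qquad\#\{t:\hat P(t)=\delta\}=Z'.$$

These are the numbers of solutions of (1.1) when $B_n$ is replaced by $B_n-\delta$ and by $B_n+\delta$. Two counts therefore determine $Z$. The proof is complete. ∎

## 5. Conclusions

The absolute value equation tested in [1] is not monotone for $n\ge3$, and it has exponentially many solutions. Its solvability is easy to decide because the off-diagonal entries of its matrix are negative. Unless P = NP, positive definiteness and constant tridiagonal structure are not enough, since reversing those signs makes solvability NP-complete for general right-hand sides. With the original signs, it remains hard to count the solutions or to approximate the distance to them.

Our reductions use right-hand sides with polynomially many digits. They do not establish strong NP-hardness, and they do not apply to the particular vector $B=\mathbf 1$. We have not determined the exact growth rate of the number of solutions of Problem 5.
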